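# THE COST OF CERTIFYING DIRECTION-FREE ROBUSTNESS MARGINS FOR FLOW-MATCHING POLICIES FROM DERIVATIVE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent robustness bound for flow-matching policies controls the Wasserstein-2 shift of the action distribution along one measured change of context. We ask what it costs to cover every direction. For a quadratic velocity field with $d$ outputs and $m$ context coordinates, this amounts to bounding the largest curvature. We study how many adaptive derivative queries are needed to do so within a factor $\alpha\ge2$.

If $C\alpha^4\le d\le\log_2m$, the answer lies between $ce^{cd/\alpha^4}\log m$ and $Ce^{Cd/\alpha^2}\log m$. For fixed $\alpha$, exhaustive search over output directions is therefore optimal up to the constant in the exponent. If $\alpha$ is fixed, $d\le m$ and $d/\log m\to\infty$, then $dm^{1-o(1)}$ Hessian products or $m^{1-o(1)}$ full Jacobians are necessary, whereas $dm$ products or $m$ Jacobians recover the entire Hessian. The lower bounds are worst-case and unconditional, and they allow randomization and unlimited computation. They do not apply to methods that read the network weights.

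## 1 INTRODUCTION

Flow-matching vision-language-action policies turn a very large context into a small action chunk. In the policy studied by Anonymous (2027), the context has more than five million coordinates and the executed chunk has 70. That paper bounds the shift of the action distribution by a first-order term plus a curvature term. The bound covers one measured context change at a time, and its curvature suprema are evaluated by finite searches that may miss the maximizer. Its Jacobian norms are easier, because power iteration approximates them with logarithmically many products. This raises a question: *is there a comparable shortcut that certifies curvature, and hence a margin in every direction, without forming the Hessian?*

Hiding a narrow bump in a smooth function gives easy lower bounds (Nemirovski & Yudin, 1983), but these say nothing about the local regime, where the Hessian is nearly constant. We therefore take the field to be exactly quadratic. With one output, power iteration then succeeds. With $d$ outputs, one can repeat it along exponentially many output directions, or read the whole Hessian. Since a full Jacobian serves all output directions at once, one might hope to share the work and finish in $\mathrm{poly}(d,\log m)$ queries.

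We show that, for a fixed approximation factor, neither brute-force method can be improved by much. The reason is that $q$ adaptive queries amplify a hidden direction through the resolvent of a $q\times q$ triangular matrix. For most output directions, this resolvent is too small unless $q$ is exponential in $d$ or close to $m$.

We make three contributions. First, we prove an exponential lower bound when there are few outputs (Section 4.2). Second, we show that slightly more than logarithmically many outputs make certification nearly as costly as forming the Hessian (Section 4.3). Third, we transfer both bounds to Wasserstein margins, action retention and tube curvature (Section 5).

## 2 RELATED WORK

**Curvature-based robustness bounds.** Anonymous (2027) observes that unrestricted curvature searches give looser estimates than directional ones, and states that the reported numbers are not certified. We quantify the cost of certification with the same derivative access. Bounds computed from the weights, such as those of Sharifi & Fazlyab (2024), lie outside our model.

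**Query complexity of spectral problems.** Simchowitz et al. (2018) use a spiked Gaussian matrix to prove logarithmic lower bounds for adaptive matrix-vector algorithms, which corresponds to $d=1$. Li & Woodruff (2016) treat nonadaptive linear measurements, and Kacham & Woodruff (2023) bound the number of adaptive rounds. The closest adaptive tensor result we know, arXiv:2612.43030, counts contractions for cubical tensor PCA with signal at least of the order of the spectral threshold. Like our proof, it interpolates measurements by Brownian motion and follows a conditional covariance. Cubical bounds embed in our setting through a $d\times d\times d$ block, which $d^2$ products or $d$ Jacobians read completely. They give neither growth exponential in $d$ nor growth with $m$, and we know of no earlier bound of either strength for this problem.

**Approximating tensor norms.** Our hard input is an unbalanced version of the spiked tensor of Richard & Montanari (2014). The exponent $d/\alpha^4$ and the moment estimate behind it are familiar from low-degree predictions of running time (Kunisky et al., 2019). Tang et al. (2026) give conditional running-time bounds for tensor norms, while our bounds count queries and need no conjecture. Our upper bound is the standard search over directions (Brieden et al., 2001; So, 2011).

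## 3 PRELIMINARIES

**Quadratic fields.** Let $\mathbb S$ be the space of symmetric $m\times m$ matrices. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The constants $c,C>0$ are absolute unless stated otherwise. For $A=(A_1,\dots,A_d)\in\mathbb S^d$, put $A(x)=\sum_ix_iA_i$ and $F_A(v)=\frac12(v^\top A_iv)_{i\le d}$. The curvature of $F_A$ is

$$\mathcal M(A)=\max_{|v|=1}|\nabla^2F_A[v,v]|=\max_{|x|=1}\|A(x)\|.\tag{1}$$

Throughout, $d\le m$ and $m\ge3$.

**Queries.** We consider three kinds of exact query.

- A *Hessian product* returns $(v^\top A_iw)_{i\le d}$ for chosen $v,w$, or $A(a)v$ for chosen $a,v$. This covers values of $F_A$ and its first- and second-order products in forward or reverse mode.
- A *Jacobian call* returns $(A_1v,\dots,A_dv)$, the full Jacobian of $F_A$ at $v$. One call can answer any Hessian product.
- A *linear measurement* returns $\langle M,A\rangle$ for a chosen $M\in\mathbb S^d$. A Hessian product consists of at most $m$ measurements.

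**Certificates.** An *$\alpha$-certifier* is an adaptive randomized algorithm that, for every $A$, returns a number in $[\mathcal M(A),\alpha\mathcal M(A)]$ with probability at least $2/3$. An *$\alpha$-tester* need only accept when $\mathcal M(A)\le1$ and reject when $\mathcal M(A)>\alpha$, with the same probability. Every certifier gives a tester. The cost is the worst-case number of queries.

## 4 QUERY BOUNDS

### 4.1 A Hidden Direction and Its Propagation

Let $G$ be standard Gaussian in $\mathbb S^d$. Each value $v^\top G(x)w$ at unit vectors has variance at most one. A union bound over nets of the three spheres therefore gives an absolute $C_0\ge1$ with $\mathcal M(G)\le C_0\sqrt m$ with probability at least $0.99$. For independent uniform unit vectors $x\in\mathbb R^d$ and $\zeta\in\mathbb R^m$, compare

$$A=G\quad\text{and}\quad A=G+\theta_0\sqrt m\;x\otimes\Theta,\qquad\Theta=\zeta\zeta^\top-I/m,\quad\theta_0=5C_0\alpha.\tag{2}$$

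We call these the null and planted inputs. On the same event, the planted curvature exceeds $\alpha C_0\sqrt m$. After rescaling, an $\alpha$-tester thus has *advantage* at least $0.3$ for every fixed $x$: it rejects the planted input with probability at least $0.3$ greater than the null input.

We will simulate every query model by the following experiment.

**The $(\theta,q,\tau)$-experiment.** The signal is $X=0$ or $X=x\otimes\Theta$. A strategy adaptively takes a bounded number of steps, each with fresh standard Gaussian noise.

- A *column step* chooses a unit vector $v$ orthogonal to all earlier ones and observes $w_i=\theta\sqrt m\,X_iv+g_i\in\mathbb R^m$ for each $i\le d$. There are at most $q$ such steps.
- A *scalar step* chooses $M_s\in\mathbb S^d$ and observes $y_s=\theta\sqrt m\langle M_s,X\rangle+g_s$. On every run, these choices must satisfy

$$\sum_s\langle M_s,X'\rangle^2\le|X'|^2\ \text{ for all }X'\in\mathbb S^d,\qquad\sum_{s,i}M_{s,i}^2\preceq\tau mI.\tag{3}$$

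Let $\mathbb P_0$ be the law of the transcript under $X=0$. Let $\mathbb P_x$ be its planted law given $x$, averaged over $\zeta$.

Informally, a new query overlaps with $\zeta$ by reusing earlier responses. These dependencies form triangular matrices, one per output. The next lemma limits the amplification they can produce.

**Lemma 1 (Resolvent in a random output direction).** *Let $B_1,\dots,B_d$ be strictly lower triangular $q\times q$ matrices with $\sum_iB_iB_i^\top\preceq\rho^2I$, where $\rho\ge2$. For an integer $k\ge1$, put $L=q(\rho^4k/d)^{k/2}$. With probability at least $0.99$ over a uniform unit vector $x$,*

$$\|(I-B(x))^{-1}\|\le\rho^ke^{1/2+50L}.$$

A bounded resolvent keeps the posterior of $\zeta$ spread out, which keeps the transcript close to its null law.

**Proposition 1 (Indistinguishability).** *There is an absolute $c_1>0$ with the following property. Let $q,k\ge1$ be integers, $\theta\ge1$ and $\tau\ge0$. Put $\rho=400\theta$, $L=q(\rho^4k/d)^{k/2}$ and $\varepsilon=qd/m+\tau$. If*

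$$\varepsilon\log m\le c_1\rho^{-24k}e^{-600L},\tag{4}$$

*then every strategy in the $(\theta,q,\tau)$-experiment satisfies $\mathbb E_x\mathrm{TV}(\mathbb P_x,\mathbb P_0)\le0.1$.*

Proofs are given in Appendices A.1.1–A.1.3.

### 4.2 Few Outputs

Jacobian calls can be simulated by column steps alone. Taking $k$ proportional to $d/\alpha^4$ then makes $L/q$ exponentially small.

**Theorem 1 (Exponential cost in the number of outputs).** *Let $\alpha\ge2$.*

*(a) If $C\alpha^4\le d\le\log_2m$, every $\alpha$-tester needs at least $ce^{cd/\alpha^4}\log m$ Jacobian calls.*

*(b) There is an $\alpha$-certifier that uses at most $Ce^{Cd/\alpha^2}\log m$ Hessian products.*

A proof is given in Appendix A.1.5. The lower bound uses the stronger query and the upper bound uses the weaker one. For fixed $\alpha$, both complexities are therefore $2^{\Theta(d)}\log m$ in the range of (a). Adding zero outputs shows that, for fixed $\alpha$ and large $m$, at least a positive power of $m$ is needed whenever $d\ge\log_2m$.

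### 4.3 From Jacobian Calls to Arbitrary Measurements

Since $m$ Jacobian calls reveal $A$, a bound near $dm$ for Hessian products needs a further argument. We hide the signal in a small group of outputs. When the algorithm has spent substantial measurement energy on an input direction, we give it a column step in that direction. What remains satisfies (3).

**Theorem 2 (Nearly the cost of the full Hessian).** *For every $\alpha\ge2$ and $\eta\in(0,1)$, there is $C_*=C_*(\alpha,\eta)$ such that, for $m\ge C_*$ and $d\le m$, every $\alpha$-tester needs at least*

*(a) $m^{1-\eta}$ Jacobian calls, if $d\ge C_*\log m$;*

*(b) $dm^{1-\eta}$ Hessian products, if $d\ge C_*\log m$;*

*(c) $dm^{2-\eta}$ linear measurements, if $d\ge(\log m)^{C_*}$.*

A proof is given in Appendix A.1.6. Reading $A$ takes at most $m$, $dm$ and $dm^2$ queries respectively, so each bound is tight up to the factor $m^\eta$.

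## 5 CONSEQUENCES AND ANALYSIS

**Wasserstein margins and action retention.** Consider the velocity field $u_t(z\mid c)=F_A(c)$, with action $z\in\mathbb R^d$ and context $c\in\mathbb R^m$. From standard Gaussian noise, any number of Euler steps gives the action law $P_c=N(F_A(c),I)$. At the clean context $c=0$, Theorem 1 of Anonymous (2027) is exact in every direction: both sides equal $|F_A(\Delta c)|$. One query evaluates this for a given $\Delta c$.

**Corollary 1 (Cost of removing the direction).** *Fix $r>0$. For these policies, the lower bounds of Theorems 1 and 2 hold, under their respective hypotheses, for each of the following tasks.*

*(a) Bounding $\sup_{|\Delta c|\le r}W_2(P_0,P_{\Delta c})$ from above within a factor $\alpha$.*

*(b) Deciding whether $P_{\Delta c}(\mathcal A)\ge0.9$ for all $|\Delta c|\le r$, or $P_{\Delta c}(\mathcal A)\le0.1$ for some $|\Delta c|\le r$. Here $\mathcal A=\{a:|a|^2\le d+10\sqrt d\}$, and the bounds are those for $\alpha=10$.*

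A proof is given in Appendix A.1.7. The corollary applies to every method with this access to the policy, whether or not it uses tubes or shared noise.

**Tube curvature.** For the same policy, the joint-direction supremum in Equation 39 of Anonymous (2027) equals $\mathcal M(A)$. The uncertain-context tube in their Appendix A.7, centered at zero with context radius $r$, has curvature $r^2\mathcal M(A)$. So does the state tube of radius $r$ in their Equation 14, when $d=m$ and $u_t(z\mid c)=F_A(z)$. Our lower bounds apply to certifying each of these quantities.

**Scope.** The bounds are worst-case, and their constants are too large to give a numerical estimate for a particular checkpoint. They do not show that the reported estimates are wrong, or that the shift caused by one given perturbation is hard to estimate.

## 6 CONCLUSION AND FUTURE WORK

Under derivative access, the restriction to a measured direction cannot be removed cheaply. Even for quadratic fields, a constant-factor certificate has cost exponential in the number of outputs, until that cost approaches the cost of the Hessian.

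We have not determined the dependence on a growing $\alpha$. For $m\ge2^d$ and a budget of $\mathrm{poly}(d)\log m$ queries, Theorem 1 places the best factor between orders $(d/\log d)^{1/4}$ and $(d/\log d)^{1/2}$. Closing this gap and removing the factor $m^\eta$ from Theorem 2 remain open.

## A APPENDIX

### A.1 Proofs

We use three standard facts.

**(F1)** An $a\times b$ standard Gaussian matrix $Z$ satisfies $\mathbb E\|Z\|\le\sqrt a+\sqrt b$. If $b\le a$, then $\mathbb E\|Z^\top Z/a-I\|\le C\sqrt{b/a}$ (Vershynin, 2018). By Jensen's inequality, the first bound persists if fixed entries are set to zero.

**(F2)** Let $X_j\in\mathbb S$ be predictable, with $\sum_jX_j^2\preceq\sigma^2I$ on every run, and let $g_j$ be fresh standard Gaussians. Then $\Pr(\max_n\|\sum_{j\le n}g_jX_j\|\ge s)\le2me^{-s^2/(2\sigma^2)}$ (Tropp, 2011, with $\mathbb Ee^{gX}=e^{X^2/2}$). Refining a time grid extends this to Brownian integrals with piecewise constant integrands.

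**(F3)** Let $U$ be smooth on $S^{m-1}$, with second derivative at least $\gamma-(m-2)$ along every unit-speed great circle, where $\gamma>0$. The law proportional to $e^{-U}$ satisfies $\mathrm{Var}f\le\gamma^{-1}\mathbb E|\nabla f|^2$. This is the Bakry–Émery criterion (Bakry et al., 2014).

#### A.1.1 Proof of Lemma 1

Let $x'$ be an independent copy of $x$. The second-moment matrix of $x^{\otimes k}$ has operator norm at most its Frobenius norm, which is

$$\big(\mathbb E\langle x,x'\rangle^{2k}\big)^{1/2}\le\big((2k-1)!!/d^k\big)^{1/2}\le(k/d)^{k/2}.$$

Each entry of $B(x)^k$ is linear in $x^{\otimes k}$. Applying the hypothesis $k$ times gives

$$\mathbb E|B(x)^k|^2\le(k/d)^{k/2}\sum_{i_1,\dots,i_k}|B_{i_1}\cdots B_{i_k}|^2\le(k/d)^{k/2}q\rho^{2k}=L.$$

Hence $N=B(x)^k$ satisfies $|N|^2\le100L$ with probability at least $0.99$.

Since $N$ is strictly triangular, the singular values $s_j$ of $I-N$ have product one, and $\sum_js_j^2=q+|N|^2$. Thus

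$$\sum_j(s_j^2-1-\log s_j^2)=|N|^2.$$

Every summand is nonnegative, so $\|(I-N)^{-1}\|\le e^{(1+|N|^2)/2}$. This is Carleman's inequality. Finally, $\|B(x)\|\le\rho$ and $(I-B(x))^{-1}=\sum_{j<k}B(x)^j(I-N)^{-1}$, where $\sum_{j<k}\rho^j\le\rho^k$. ∎

#### A.1.2 Two Lemmas on Posteriors

The first lemma uses a covariance stopping time, as in stochastic localization (Eldan, 2013).

**Lemma 2.** *Let $\Theta$ be a bounded centered random vector. Under $\mathbb P$, observe $d\omega_t=H_t\Theta\,dt+d\beta_t$ on a finite interval, where $\beta$ is an independent Brownian motion. The map $H_t$ is constant on unit intervals and determined by earlier observations. Under $\mathbb P_0$, let $\omega=\beta$. Suppose that $\int H_t^\top H_t\,dt$ always has norm at most $a$ and trace at most $b$. Let $C_t$ be the posterior covariance of $\Theta$, viewed as a function of the path. Then, for $s>0$,*

$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le\mathbb P_0\big(\sup_t\|C_t\|\ge s\big)+\tfrac s2\sqrt{ab}.$$

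**Proof.** Let $\sigma$ be the first time that $\|C_t\|\ge s$, or the final time if there is none. By Bayes' formula and Itô's rule, the posterior mean satisfies $\mu_0=0$ and $d\mu_t=C_tH_t^\top d\tilde\beta_t$. Here $d\tilde\beta_t=d\omega_t-H_t\mu_t\,dt$ defines a Brownian motion under $\mathbb P$. Hence $\mathbb E|\mu_\sigma|^2\le s^2b$.

On $\{t<\sigma\}$, the vector $\mu_t$ is the conditional expectation of $\mu_\sigma$. By Girsanov's formula and Jensen's inequality, the stopped laws have relative entropy

$$\tfrac12\mathbb E\int_0^\sigma|H_t\mu_t|^2dt\le\tfrac12\mathbb E\int_0^\sigma|H_t\mu_\sigma|^2dt\le\tfrac12as^2b.$$

By Pinsker's inequality, their total variation distance is at most $\frac s2\sqrt{ab}$. The intersection of any event $\mathcal E$ with $\{\sup_t\|C_t\|<s\}$ is determined by the stopped path. This bounds $\mathbb P_0(\mathcal E)-\mathbb P(\mathcal E)$ as claimed. ∎

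The next lemma adds a quartic term to a spectral-width condition of the kind used by Bauerschmidt & Bodineau (2019).

**Lemma 3.** *Let $J\in\mathbb S$ satisfy $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\kappa$, with $0<\kappa\le1$. Let $\mathcal L$ be a linear map from $\mathbb S$ to a Euclidean space, with $\|\mathcal L\|\le\ell$ and $|\mathcal L|^2\le\ell^2\delta m^2$. Assume $\ell\ge1$ and $1/m\le\delta\le(\kappa/(12\ell))^4$. Then the law*

$$\pi(d\zeta)\propto\exp\big(\tfrac m2\zeta^\top J\zeta-\tfrac m2|\mathcal L(\zeta\zeta^\top)|^2\big)\,d\zeta$$

*on $S^{m-1}$ satisfies $\mathrm{Var}_\pi(\zeta^\top M\zeta)\le32|M|^2/(\kappa m)^2$ for all $M\in\mathbb S$.*

**Proof.** Put $b=\kappa/(24\ell)$. Choose a smooth convex radial function $\Psi$ with $|\nabla\Psi|\le2b$ and $\Psi(y)\le|y|^2/2$, with equality for $|y|\le b$. Let $\tilde\pi\propto e^{-U}$, where

$$U(\zeta)=-\tfrac m2\zeta^\top J\zeta+m\Psi(\mathcal L(\zeta\zeta^\top)).$$

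Along a great circle with unit tangent $u$, we have $(\zeta\zeta^\top)''=2(uu^\top-\zeta\zeta^\top)$. Convexity of $\Psi$ gives

$$U''\ge-m(1-\kappa)-4\sqrt2\,mb\ell\ge-m+\tfrac34\kappa m.$$

The assumptions imply $\kappa m\ge8$, so (F3) applies with $\gamma=\kappa m/2$.

Since $\tilde\pi$ is even, $\Sigma=\mathbb E_{\tilde\pi}\zeta\zeta^\top\preceq2I/(\kappa m)$. As $\operatorname{tr}\Sigma=1$, also $|\Sigma|^2\le2/(\kappa m)$. A second application of (F3) gives $\mathrm{Var}_{\tilde\pi}(\zeta^\top M\zeta)\le16|M|^2/(\kappa m)^2$. Consequently,

$$\mathbb E_{\tilde\pi}|\mathcal L(\zeta\zeta^\top)|^2\le\frac{2\ell^2}{\kappa m}+\frac{16|\mathcal L|^2}{(\kappa m)^2}\le\frac{18\ell^2\delta}{\kappa^2}\le\frac{b^2}2.$$

The unnormalized density of $\pi$ is at most $e^{-U}$. By Markov's inequality, equality holds on a set of $\tilde\pi$-measure at least $1/2$. Thus $\pi\le2\tilde\pi$, and variances increase by at most a factor of two. ∎

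#### A.1.3 Proof of Proposition 1

Put $K=\rho^ke^{1/2+50L}$ and $\kappa=1/(50\theta^2K^2)$. Hypothesis (4) implies

$$1/m\le\varepsilon\le\varepsilon\log m\le e^6c_1(\theta K)^{-12}.\tag{5}$$

Every smallness condition below follows from (5) when $c_1$ is small enough.

Fix the strategy's random coins, and pad it so that it makes exactly $q$ column steps. Reveal each step over one unit of time, as a Brownian motion whose drift is the signal. The strategy uses only the endpoints, and this extra information cannot decrease total variation.

**Step 1: the posterior.** Fix $x$ and a time at which $n$ column steps have begun. Let $V=(v_1,\dots,v_n)$. Let $W$ have columns $m^{-1/2}\sum_ix_iw_{j,i}$, and let $Y=\sum_sy_sM_s(x)$, using current values for an unfinished step. Let $D$ be the diagonal matrix of elapsed times of the column steps, and let $t_s\le1$ be those of the scalar steps.

Since $|\Theta v|^2=(1-2/m)\langle v,\zeta\rangle^2+m^{-2}$ for unit $v$, the posterior of $\zeta$ is proportional to

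$$\exp\big(\tfrac m2\zeta^\top(J_0+E)\zeta-\tfrac m2|\mathcal L_0(\zeta\zeta^\top)|^2\big),$$

where

$$J_0=\theta(WV^\top+VW^\top)-\theta^2(1-2/m)VDV^\top,\qquad E=2\theta Y/\sqrt m,$$

$$\mathcal L_0(Z)=\theta\big(\sqrt{t_s}\,\langle M_s(x),Z-(\operatorname{tr}Z)I/m\rangle\big)_s.$$

We have $M_s(x)^2\preceq\sum_iM_{s,i}^2$. Hence (3) gives $\|\mathcal L_0\|\le\theta$ and $|\mathcal L_0|^2\le\theta^2\tau m^2$.

**Step 2: estimates under the null.** Under $\mathbb P_0$, the path is independent of $x$. Let $T$ be the upper triangular part of $V^\top W$, including the diagonal. After padding with zeros, both $T$ and $W^\top W-D$ are matrix martingales.

At the final time, $\sqrt mW$ is standard Gaussian. The upper triangular entries of $\sqrt mT$ are also independent standard Gaussians, because $v_1,\dots,v_j$ are orthonormal and chosen before response $j$. By (F1), Doob's inequality and (F2), with probability at least $0.97$ we have, at all times,

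$$\|W^\top W-D\|+\|T\|\le C\sqrt\varepsilon,\qquad\|E\|\le C\theta\sqrt{\varepsilon\log m}.\tag{6}$$

Next define $q\times q$ matrices from the completed run by

$$(B_i)_{lj}=m^{-1/2}\langle v_l,w_{j,i}\rangle\mathbf 1_{l>j}.$$

They do not depend on $x$. The block row $[B_1\ \cdots\ B_d]$ is the difference of two matrices. One is $V^\top$ times an $m\times qd$ Gaussian matrix with variance $1/m$. The other is a block row of upper triangular Gaussian arrays with the same variance. By (F1), the block row has expected norm at most $4$, and so has norm at most $400$ with probability at least $0.99$.

Apply Lemma 1 to the matrices $\theta B_i$. With probability at least $0.95$ over $x$ and the path, both (6) and $\|(I-\theta B(x))^{-1}\|\le K$ hold. We work on this event.

**Step 3: a spectral gap at all times.** We have $V^\top W=B^{(n)}+T$, where $B^{(n)}$ is the leading $n\times n$ block of $B(x)$. By triangularity, $\|(I-\theta B^{(n)})^{-1}\|\le K$. By (5) and (6), $\|(I-\theta V^\top W)^{-1}\|\le2K$ and $\|W\|\le2$. Therefore

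$$(I-\theta WV^\top)^{-1}=I+\theta W(I-\theta V^\top W)^{-1}V^\top$$

has norm at most $5\theta K$. Now use the identity

$$I-J_0=(I-\theta WV^\top)^\top(I-\theta WV^\top)-\theta^2V\big(W^\top W-(1-2/m)D\big)V^\top.$$

The first term is at least $2\kappa I$, and the second has norm at most $\kappa/2$. Hence $J_0\preceq(1-3\kappa/2)I$. Also $\|E\|\le\kappa/4$.

**Step 4: conclusion.** Split $J_0=J_+-J_-$ into its positive and negative parts. Then $J=J_++E$ has spectral width at most $1-\kappa$. On the sphere, $\zeta^\top J_-\zeta=|J_-^{1/2}\zeta\zeta^\top|^2$. The posterior thus has the form in Lemma 3, with $\mathcal L(Z)=(\mathcal L_0Z,J_-^{1/2}Z)$.

The matrix $J_-$ has rank at most $2q$ and norm at most $5\theta^2$, so

$$\|\mathcal L\|^2\le6\theta^2,\qquad|\mathcal L|^2\le\theta^2(\tau m^2+10qm)\le10\theta^2\varepsilon m^2.$$

Lemma 3 applies with $\ell^2=6\theta^2$ and $\delta=2\varepsilon$. Hence the posterior covariance of $\Theta$ stays below $s=33/(\kappa m)^2$.

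By (3) and orthonormality of the $v_j$, Lemma 2 applies for each $x$ with $a=2\theta^2m$ and $b=\theta^2m^3\varepsilon$. Averaging over $x$ gives

$$\mathbb E_x\mathrm{TV}(\mathbb P_x,\mathbb P_0)\le0.05+24\theta^2\kappa^{-2}\sqrt\varepsilon\le0.1.\qquad∎$$

#### A.1.4 Simulating Exact Queries

Every query consists of linear measurements. By Gram–Schmidt, we may take successive measurements $M_t$ to be orthonormal. On the inputs (2), the answers are then $y_t=\theta_0\sqrt m\langle M_t,X\rangle+g_t$ with fresh standard Gaussian noise, because the unmeasured part of $G$ remains standard Gaussian.

**Lemma 4.** *Suppose an algorithm adaptively observes $y_t=\langle h_t,X\rangle+g_t$ with fresh standard Gaussian noise. Before answering step $t$, a simulator makes observations $HX+g$ with its own fresh standard Gaussian noise, choosing the maps $H$ from $y_1,\dots,y_{t-1}$. Suppose the maps used so far always satisfy*

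$$\sum_H|HX'|^2\ge\sum_{s\le t}\langle h_s,X'\rangle^2\quad\text{for all }X'.$$

*Then the simulator can produce answers with the correct joint law for every $X$.*

**Proof.** The simulator maintains $\mathcal R=\sum H^\top H-\sum h_sh_s^\top$, with the second sum over answered steps. It also keeps a vector $R$ whose law, given $X$ and the answers, is $N(\mathcal RX,\mathcal R)$. After a new observation, it adds $H^\top(HX+g)$ to $R$.

To answer $h=h_t$, put $\mathcal R'=\mathcal R-hh^\top\succeq0$. Consider independent $y\sim N(\langle h,X\rangle,1)$ and $R'\sim N(\mathcal R'X,\mathcal R')$. The sum $R'+yh$ has the law of $R$. The density of $(y,R')$ relative to its law at $X=0$ is

$$\exp\big(\langle R'+yh,X\rangle-\tfrac12\langle X,\mathcal RX\rangle\big).$$

So the conditional law of $(y,R')$ given $R'+yh$ does not depend on $X$. The simulator samples from this law given the value $R$, returns $y$, and keeps $R'$. ∎

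For a matrix $V$ with orthonormal columns, define the orthogonal projection $\Pi_VX=((I-VV^\top)X_i(I-VV^\top))_i$. For $X\in\mathbb S^d$,

$$|(I-\Pi_V)X|^2=\sum_i\big(2|X_iV|^2-|V^\top X_iV|^2\big)\le2\sum_i|X_iV|^2.\tag{7}$$

Jacobian calls spanning the columns of $V$ reveal exactly $(I-\Pi_V)A$. By (7) and Lemma 4, the $(\sqrt2\theta_0,q,0)$-experiment simulates $q$ Jacobian calls.

#### A.1.5 Proof of Theorem 1

**(a)** Take $\theta=\sqrt2\theta_0$, so that $\rho$ is a constant multiple of $\alpha$. Let $k=\lfloor d/(e^2\rho^4)\rfloor$. The hypothesis on $d$ gives $k\ge1$, and hence $k\ge cd/\alpha^4$.

Suppose a tester uses $q\le10^{-4}e^k\log m$ calls. Then $L\le qe^{-k}$, so $e^{600L}\le m^{0.06}$. Since $\rho\ge400$ and $d\le\log_2m$, we also have $e^k\rho^{24k}\le m^{0.01}$. Condition (4) now follows from $d\,m^{-0.93}\log^2m\le c_1$. This holds because $d\le\log_2m$ and $m\ge2^C$.

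Proposition 1 bounds the average advantage by $0.1$, contradicting the advantage $0.3$ from Section 4.1.

**(b)** Let $v$ attain the first maximum in (1), and write $(v^\top A_iv)_i=\mathcal M(A)x_*$ with $|x_*|=1$. Every unit vector $a$ satisfies

$$\mathcal M(A)|\langle a,x_*\rangle|\le\|A(a)\|\le\mathcal M(A).$$

For uniform $a$ and $t\le3/4$, we have $\Pr(|\langle a,x_*\rangle|\ge t)\ge ce^{-Cdt^2}$. To see this, write $a=g/|g|$ with $g$ Gaussian. It suffices that the component of $g$ orthogonal to $x_*$ have norm at most $\sqrt{2d}$ and that $|\langle g,x_*\rangle|\ge3t\sqrt d$.

Among $Ce^{Cd/\alpha^2}$ random directions, one therefore has $\|A(a)\|\ge3\mathcal M(A)/(2\alpha)$ with probability at least $0.9$. For each direction, compute $|A(a)^pu|^{1/p}$, where $u$ is a uniform unit vector and $p=\lceil C\log m\rceil$. This never exceeds $\|A(a)\|$. With probability at least $0.9$, it is at least $\frac23\|A(a)\|$, because $u$ has overlap at least $c/\sqrt m$ with a leading eigenvector. Return $\alpha$ times the largest value. ∎

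#### A.1.6 Proof of Theorem 2

All asymptotics are for fixed $\alpha$ and $\eta$. Given $1\le\theta=O(\log m)$, set

$$k=\Big\lfloor\frac{\eta\log m}{100\log\rho}\Big\rfloor,\qquad d_0=\lceil k\rho^{4+400/\eta}\rceil.$$

For large $m$, we have $\rho^{24k}\le m^{\eta/4}$ and $(\rho^4k/d_0)^{k/2}\le1/m$. Moreover, $d_0=(\log m)^{O(1)}$, and $d_0=O(\log m)$ when $\theta$ is constant. Proposition 1 therefore applies with $d_0$ outputs whenever

$$q\le m^{1-\eta/3},\qquad\tau\le m^{-\eta/3}.\tag{8}$$

**(a)** Take $\theta=\sqrt2\theta_0$, use (2) on $d_0$ outputs, and set the other outputs to zero. A tester with fewer than $m^{1-\eta}$ calls satisfies (8) with $\tau=0$, which contradicts its advantage.

**(c)** Put $\Lambda=1+\lfloor\log_2m\rfloor$ and $\theta=3\Lambda\theta_0$. Suppose a tester makes at most $dm^{2-\eta}$ orthonormal measurements.

*Choosing the outputs.* Use Gaussian noise on all $d$ outputs, and form $\lfloor d/d_0\rfloor$ disjoint groups of size $d_0$. The *energy* of a group is the sum of the squared norms of the measurements restricted to it. Under the null, some group has expected energy at most $2d_0m^{2-\eta}$. Plant $x$ uniformly in that group.

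Modify the tester to halt and reject just before this group's energy would exceed $20d_0m^{2-\eta}$. This increases null rejection by at most $0.1$ and cannot decrease planted rejection. The advantage remains at least $0.2$.

From now on, $M_t\in\mathbb S^{d_0}$ denotes the restricted measurement. These satisfy $|M_t|\le1$ and Bessel's inequality $\sum_t\langle M_t,X\rangle^2\le|X|^2$.

*Promoting input directions.* Put $h=m^{1-\eta/2}$. Maintain a matrix $S$, initially zero, and an orthonormal list $V$, initially empty. At step $t$, let $V_t$ be the current list, and put $\Pi_t=\Pi_{V_t}$ and $M_t'=\Pi_tM_t$. Add $\sum_i(M'_{t,i})^2$ to $S$. Then, while $S$ has a unit eigenvector orthogonal to $V$ with eigenvalue above $h$, append that vector to $V$.

Later increments of $S$ annihilate $V$, so promoted vectors keep their eigenvalues. Each increment has norm at most one, which gives $\|S\|\le h+1$. The number of promotions is at most

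$$\operatorname{tr}S/h\le20d_0m^{1-\eta/2}\le m^{1-\eta/3}.$$

*Comparing information.* We claim that

$$\sum_{s\le t}\langle M_s,(I-\Pi_s)X\rangle^2\le\Lambda^2|(I-\Pi_t)X|^2.\tag{9}$$

This is the Rademacher–Menshov argument. After $j\le m$ promotions, $I-\Pi_V=E_1+\dots+E_j$ for mutually orthogonal projections $E_l$. Split $\{1,\dots,j\}$ into dyadic intervals, with at most one of each of the $\Lambda$ possible lengths. For a fixed length, group the indices $s$ by their interval $\mathcal I$, and apply Bessel's inequality to $\sum_{l\in\mathcal I}E_lX$. The intervals are disjoint, so this length contributes a sum of squares at most $|(I-\Pi_t)X|^2$. The triangle inequality over lengths proves (9).

Since $\langle M_s,X\rangle=\langle M_s',X\rangle+\langle M_s,(I-\Pi_s)X\rangle$, equations (7) and (9) give

$$\sum_s\langle M_s',X\rangle^2\le4\Lambda^2|X|^2,$$

$$\sum_{s\le t}\langle M_s,X\rangle^2\le2\sum_{s\le t}\langle M_s',X\rangle^2+4\Lambda^2\sum_i|X_iV_t|^2.$$

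Make a column step for each promotion and a scalar step $M_t'/(2\Lambda)$ for each measurement. The first inequality and $\|S\|\le h+1$ establish (3) with $\tau=h/m$. The second, together with $\theta=3\Lambda\theta_0$, establishes the hypothesis of Lemma 4.

The tester is thus simulated by an experiment satisfying (8). Proposition 1 bounds its average advantage by $0.1$, a contradiction.

**(b)** If $d$ meets the hypothesis of (c), use (c) and the fact that a Hessian product costs at most $m$ measurements. Otherwise $d\le m^{\eta/2}$ for large $m$. Part (a), with $\eta/2$ in place of $\eta$, then requires $m^{1-\eta/2}\ge dm^{1-\eta}$ products. Enlarging $C_*$ covers all three parts. ∎

#### A.1.7 Proof of Corollary 1

The Wasserstein-2 distance between translates is the length of the translation. The supremum in (a) is therefore $r^2\mathcal M(A)/2$.

For (b), let $a\sim N(\mu,I_d)$. Then $|a|^2$ has mean $d+|\mu|^2$ and variance $2d+4|\mu|^2$. If $|\mu|\le d^{1/4}$, Chebyshev's inequality gives $\Pr(a\notin\mathcal A)\le6/81<0.1$. If $|\mu|\ge10d^{1/4}$, it gives

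$$\Pr(a\in\mathcal A)\le\frac{2d+4|\mu|^2}{0.81|\mu|^4}<0.1.$$

A procedure for (b), applied to $2d^{1/4}r^{-2}A$, is thus a $10$-tester for $A$. ∎
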